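# Optimal Data Mixtures in High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Training sets are assembled from many sources, and the share of each source is usually tuned on small pilot runs. Classical experimental design gives the best shares when samples far outnumber parameters. When the two are comparable, the problem has remained open even for linear regression: the risk is known only through a fixed-point system, and it was not known what its minimizer is or whether it can be computed. We settle both questions for Gaussian sources with arbitrary means and covariances. For least squares with $n$ samples in dimension $p$, the optimal sample counts are $n-p$ times the classical design plus its leverage scores. The same kind of rule is optimal for ridge regression at every sample size, provided the penalty is proportional to the test second moment. For a general penalty, it is within a factor $n/(n-p)$ of optimal, and we prove that improving this factor is NP-hard. For $n\le p$, every constant factor is NP-hard.

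## 1 Introduction

The share of each source in a training set has a large effect on the test error [1, 2]. In practice, shares are tuned at a small scale and then transferred to the full budget. The evidence on this practice is divided. Some experiments suggest that the effects of composition and size separate [3], while others find that the best composition moves with the budget [4]. The objective is also non-convex in general [5].

Theory gives a complete answer at one extreme. If the sample size grows with the dimension fixed, then choosing a mixture for a linear model is the convex problem of optimal experimental design [6]. If sample size and dimension are comparable, this design can be arbitrarily bad (Section 5). Random matrix theory can evaluate any given mixture in this regime, through one nonlinear equation per source. To our knowledge, the resulting risk has been optimized only numerically, at the level of rates, or in special cases. This leaves the following question:

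> *Given $K$ sources and a budget of $n$ samples, how many should be drawn from each source, and can this choice be computed efficiently?* (Q)

**Formalization of the problem.** We consider linear regression in dimension $p$ with a parameter shared by all sources. The sources differ in their feature distributions, whose second moments are known, and the test distribution may differ from all of them. The estimator is either least squares or the ridge estimator that is Bayes-optimal for a Gaussian prior. Covariances may be singular, arbitrarily ill-conditioned and non-commuting, and the means may have any size.

**Main contributions.** We optimize over the solution of the fixed-point system instead of over the sample counts. In these variables the risk is convex, and high dimensionality enters only as a surcharge on the budget, equal to the degrees of freedom of the fit. Whether (Q) is easy depends on this surcharge.

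- We reduce (Q) to a deterministic problem, with a relative error in risk and budget of order $\sqrt{K/n}$ up to a logarithm (Theorem 1, Corollary 2). For fixed $K$, choosing the sources adaptively brings no asymptotic gain. Achievability extends beyond Gaussian data (Proposition 3).
- We solve the problem exactly for least squares. We also solve it for ridge regression with a penalty proportional to the test second moment, in both the under- and over-parameterized regimes (Theorem 4).
- For general penalties, we determine the best approximation ratio achievable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. It is $n/(n-p)$ for $n>p$ and unbounded for $n\le p$ (Theorems 5 and 6). If the shift between sources is bounded, there is an approximation scheme (Proposition 7).

## 2 Related work

**On the theoretical side**, deterministic equivalents for sums of sample covariance matrices are well established under spectral assumptions [7]. They give the risk of regression on two pooled sources [8, 9], and optimal weights for real and surrogate data were studied in [10]. Rezaei et al. [11] minimize the two-source risk over the covariance of one source under a trace constraint. We use two devices from their proofs: treating means as low-rank perturbations, and eliminating a fixed-point variable through a sum rule before optimizing. Wu et al. [12] study when mixtures improve scaling laws, with a deterministic equivalent for a fixed number of commuting covariances. Canatar et al. [13] optimize a replica formula over the training distribution numerically. These works do not give the minimizer for general sources or the complexity of finding it.

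In the selection of individual experiments, volume sampling rounds the convex design with a loss of $n/(n-p+1)$ [14]. Its marginals contain a leverage term [15], and the effective dimension replaces $p$ in the Bayesian version [16]. There, the correction is the cost of one rounding method, and the optimum need not pay it. Here, features are random and the correction is unavoidable, which is why the optimum has a closed form.

**On the practical side**, mixtures are chosen with proxy models [1], fitted mixing laws [2, 3], extrapolation across scales [4] and convex surrogates [5]. In the linear model, Theorem 4 gives a case in which extrapolation is exact, and Theorem 6 limits what any efficient method can guarantee.

## 3 Preliminaries

**Data model.** Source $k\in[K]$ produces independent pairs
$$x\sim\mathcal N(\mu_k,\Gamma_k),\qquad y=x^\top\beta+\text{noise},$$
with independent $\mathcal N(0,1)$ noise. Known, unequal noise levels are covered by rescaling each source. We write $\Sigma_k=\Gamma_k+\mu_k\mu_k^\top$. A *mixture* is a vector $(n_1,\dots,n_K)$ of sample counts, and $X$ is the matrix whose rows are all the sampled features. Test features have second moment $T\succeq0$.

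**Risk and estimator.** For a penalty $A\succeq0$, let $\hat\beta=(A+X^\top X)^{-1}X^\top y$ and
$$R_X=\operatorname{Tr}\big[T(A+X^\top X)^{-1}\big],$$
with $R_X=\infty$ if the inverse does not exist. For $A=0$, this is the excess risk of least squares given $X$, for every $\beta$. For $A\succ0$, it is the excess risk under the prior $\beta\sim\mathcal N(0,A^{-1})$, which no estimator improves.

**Assumptions.** We assume either that $A\succ0$, or that $A=0$, $T\succ0$ and $\sum_k\Sigma_k\succ0$.

**Effective sample sizes.** For $b\in\mathbb R_{\ge0}^K$, let $|b|=\sum_kb_k$ and $M(b)=\sum_kb_k\Sigma_k$. Call $b$ *admissible* if $A+M(b)\succ0$, and in this case define
$$Q(b)=(A+M(b))^{-1},\qquad \mathcal R(b)=\operatorname{Tr}[TQ(b)],$$
$$\ell_k(b)=b_k\operatorname{Tr}[\Sigma_kQ(b)],\qquad \nu_k(b)=b_k+\ell_k(b).$$
Thus $\mathcal R(b)$ would be the risk with $b_k$ samples from each source $k$ if sample moments equaled population moments, and $\ell_k(b)$ is the *leverage* of source $k$. We will show that $\nu_k(b)$ real samples are needed to obtain $b_k$ effective ones. The total price of $b$ is
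$$N(b)=\sum_k\nu_k(b)=|b|+p-\operatorname{Tr}[AQ(b)]\ \in\ \big[\,|b|,\ |b|+p\,\big].\tag{1}$$
Finally, with $b$ ranging over admissible vectors, let
$$\mathrm{OPT}(n)=\inf_{N(b)\le n}\mathcal R(b),\qquad \Phi(m)=\min_{|b|=m}\mathcal R(b).\tag{2}$$
The second problem is the classical design problem. It is convex and can be solved to any prescribed accuracy in polynomial time. We denote a minimizer by $b^{m}$. The function $\Phi$ is non-increasing.

## 4 Theoretical results

We first show that $\mathrm{OPT}(n)$ is the answer to (Q). We then compute it when the penalty matches the test distribution, and finally turn to general penalties.

### 4.1 Reduction to a deterministic problem

The first result compares the risk with $\mathcal R(b)$. We express the error as a change in the sample counts, which is what removes all spectral assumptions. The proof is in Appendix A.1.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $b$ be admissible, let $\eta,\delta\in(0,1)$, and set $L=\log(8Kp/\delta)$ and $s=CL^2/\eta$.*

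*(a) If $n_k\ge(1+\eta)\nu_k(b)+s$ whenever $b_k>0$, then $R_X\le(1+\eta)\mathcal R(b)$ with probability at least $1-\delta$.*

*(b) If $n_k\le(1-\eta)\nu_k(b)-s$ for all $k$, then $R_X\ge(1-\eta)\mathcal R(b)$ with probability at least $1-\delta$.*

*Proof sketch.* We write each bound on a quadratic form of $(A+X^\top X)^{-1}$ as an inf–sup inequality. Gaussian comparison replaces the data of source $k$ with one Gaussian vector in $\mathbb R^p$. After whitening by $Q(b)$, these vectors are nearly orthogonal, with squared norms close to $\ell_k(b)$. The mean of a source changes its leverage by at most one. ∎

**Corollary 2.** *There is an absolute constant $C'$ such that the following holds whenever $\varepsilon=C'L\sqrt{K/n}\le1/2$.*

*(a) If $N(b)\le(1-\varepsilon)n$, then the counts of Theorem 1(a) with $\eta=\varepsilon/4$, rounded up, use at most $n$ samples. They give $R_X\le(1+\varepsilon)\mathcal R(b)$ with probability at least $1-\delta$.*

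*(b) Every mixture of at most $n$ samples satisfies $R_X\ge(1-\varepsilon)\,\mathrm{OPT}((1+\varepsilon)n)$ with probability at least $1-\delta$.*

*If $L$ is increased by $K\log(n+1)$, then (b) also holds for every rule that chooses the next source after seeing the previous samples.*

The proof is in Appendix A.2. For fixed mixtures, the error vanishes even if the number of sources is within a polylogarithmic factor of $n$.

Achievability does not rely on Gaussianity. The next result, proved in Appendix A.3, covers affine images of vectors with independent standardized entries and bounded fourth moments.

**Proposition 3.** *Let source $k$ have any feature distribution with second moment $\Sigma_k$ such that $\operatorname{Var}(x^\top Hx)\le\chi\operatorname{Tr}[(H\Sigma_k)^2]$ for all symmetric $H$. For every admissible $b$, there is a sequential sampling rule with*
$$\mathbb E\big[(A+X^\top X)^{-1}\big]\preceq Q(b),\qquad \mathbb E[n_k]\le\nu_k(b)+2\chi\sqrt{\ell_k(b)}\quad\text{for all }k.$$

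### 4.2 Least squares and matched penalties

The function $N$ is concave, so the feasible set of $\mathrm{OPT}(n)$ need not be convex. If $A$ is proportional to $T$, however, the surcharge in (1) depends on $b$ only through the risk. This case includes least squares with any test distribution, and ordinary ridge regression with isotropic test data.

**Theorem 4.** *Let $A=\lambda T$ with $\lambda\ge0$ and $T\succ0$. Let $n>0$, with $n>p$ if $\lambda=0$. The equation*
$$m+p-\lambda\Phi(m)=n\tag{3}$$
*has a unique solution $m>0$. We have $\mathrm{OPT}(n)=\Phi(m)$, attained at $b^m$. The corresponding sample counts are $b^m_k+\ell_k(b^m)$.*

*Proof.* For $\lambda=0$, the solution is $m=n-p$. For $\lambda>0$, $\Phi(m)$ is the minimum of the continuous function $\mathcal R(mw)$ over the probability simplex, so $\Phi$ is continuous, with $\Phi(0)=p/\lambda$. The left side of (3) therefore increases continuously and strictly from $0$ to $\infty$.

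By (1), $N(b)=|b|+p-\lambda\mathcal R(b)$, so $N(b^m)=n$. Suppose that $N(b)\le n$ and $\mathcal R(b)<\Phi(m)$. Then
$$|b|\le n-p+\lambda\mathcal R(b)\le n-p+\lambda\Phi(m)=m.$$
Hence $\mathcal R(b)\ge\Phi(m)$, a contradiction. ∎

One bisection around a convex program thus finds the optimal mixture. For least squares, $\mathcal R$ is homogeneous and no bisection is needed. Let $w$ minimize $\operatorname{Tr}[TM(w)^{-1}]$ over the probability simplex. The optimal counts and risk are
$$\boxed{\ n_k^\star=(n-p)\,w_k+w_k\operatorname{Tr}[\Sigma_kM(w)^{-1}],\qquad \mathrm{OPT}(n)=\frac{\operatorname{Tr}[TM(w)^{-1}]}{n-p}.\ }\tag{4}$$
If $n/p$ stays above a constant larger than one and $K\log^2(Kp)/n\to0$, then Corollary 2 shows that (4) is the smallest achievable risk up to a factor $1+o(1)$.

Two consequences follow.

**(a) Dependence on the budget.** The counts (4) are affine in $n$. The first $p$ samples are divided according to leverage, and the remaining ones according to the classical design. When $w$ is unique, the optimal counts at two budgets above $p$ determine them at every budget above $p$.

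**(b) Matching the test distribution.** Suppose that $T=M(\pi)$ for a probability vector $\pi$, and that $\operatorname{Tr}[\Sigma_kT^{-1}]\le p$ for all $k$. The $\pi$-average of these traces is $p$, so equality holds on the support of $\pi$. Since $\partial_k\mathcal R(\pi)=-\operatorname{Tr}[\Sigma_kT^{-1}]$, the vector $w=\pi$ is optimal. Then (4) gives $n_k^\star=n\pi_k$ at every budget.

### 4.3 General penalties

Without proportionality, we can still reserve $p$ samples for the surcharge. We state the guarantee for an algorithm that may use a larger budget $n'$ than the benchmark.

**Theorem 5.** *Let $n>0$ and $n'>p$. The vector $b=b^{n'-p}$ satisfies $N(b)\le n'$ and*
$$\mathcal R(b)\le\max\Big\{1,\frac{n}{n'-p}\Big\}\,\mathrm{OPT}(n).$$

*Proof.* By (1), $N(b)\le n'$ and $\mathrm{OPT}(n)\ge\Phi(n)$. For $0<a\le1$, we have $A+aM\succeq a(A+M)$, so $\Phi(an)\le\Phi(n)/a$. Take $a=\min\{1,(n'-p)/n\}$. ∎

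Reserving the full surcharge may look wasteful, since a good mixture can have far fewer than $p$ degrees of freedom. The next theorem shows that, in the worst case, no efficient method can exploit this.

**Theorem 6.** *Fix rationals $\alpha'\ge\alpha>0$ and $\theta\ge1$ with $\theta(\alpha'-1)<\alpha$. Given an instance and a number $\rho$, it is NP-hard to distinguish between*
$$\mathrm{OPT}(\alpha p)\le\rho\qquad\text{and}\qquad \mathrm{OPT}(\alpha'p)>\theta\rho .$$
*This holds even if $A=I$, the matrices $T,\Sigma_1,\dots,\Sigma_K$ are diagonal with entries in $\{0,1\}$, and $p\ge K^4$.*

*The same is true of the actual risk. It is NP-hard to distinguish instances in which some mixture of at most $\alpha p$ samples has $R_X\le\rho$ with probability at least $0.99$ from those in which every mixture of at most $\alpha'p$ samples has $R_X>\theta\rho$ with probability at least $0.99$.*

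*Proof sketch.* Each source observes one test coordinate and many nuisance coordinates. Every nuisance coordinate seen by a heavily used source costs about one sample. We encode a constraint satisfaction problem so that, if it is satisfiable, all test coordinates can be covered while seeing few nuisance coordinates. If it is far from satisfiable, covering half of the test coordinates exposes nearly all nuisance coordinates. The details are in Appendix A.4. ∎

Theorems 5 and 6 match along the whole trade-off between risk and budget. In particular:

- With equal budgets $n>p$, the approximation threshold is exactly $n/(n-p)$.
- With budgets of at most $p$, no constant factor is achievable.
- An extra $p$ samples suffice to match the optimum, and no fixed smaller fraction of $p$ does.

The hardness does not come from rounding, since there are far more samples than sources. It does require strongly heterogeneous sources, as the next result shows. Its proof is in Appendix A.5.

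**Proposition 7.** *Suppose that $\Sigma_j\preceq\kappa\Sigma_k$ for all $j,k$, where $\kappa\ge1$. Let $\varepsilon\in(0,1)$ and $J=\lceil9\kappa^2/\varepsilon^2\rceil$. If $\mathrm{OPT}(n)<\infty$, then $K^J$ one-dimensional searches find a vector $b$, supported on at most $J$ sources, with $N(b)\le(1+\varepsilon)n$ and $\mathcal R(b)\le(1+\varepsilon)\mathrm{OPT}(n)$.*

## 5 Examples

**The classical design can fail completely.** Take least squares with two centered isotropic sources, each observing a different half of the coordinates. Let $T$ have weight $1$ on the first half and $81$ on the second. The classical design is $w=(0.1,0.9)$. At $n=4p$, it assigns $0.4p$ samples to the first $0.5p$ coordinates, so its risk is infinite. Formula (4) gives counts $(0.8p,3.2p)$ and risk $50/3$. This agrees with the inverse Wishart formula, which gives $0.5/0.3+81\cdot0.5/2.7=50/3$ as $p\to\infty$.

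**With a general penalty, the optimal mixture can jump.** Let $A=I$, $T=e_1e_1^\top$, $\Sigma_1=\frac12e_1e_1^\top$ and $\Sigma_2=I$. Then
$$\frac1{\mathcal R(b)}=1+\frac{b_1}2+b_2,\qquad N(b)=b_1+b_2+p\,\frac{b_2}{1+b_2}+O(1).$$
At a fixed budget, $1/\mathcal R$ is a convex function of $b_2$ up to $O(1)$, so it suffices to compare the two pure mixtures. For $n$ proportional to $p$, this gives $1/\mathrm{OPT}(n)=\max\{n/2,\,n-p\}+o(p)$. The optimum switches from the first source to the second at $n\approx2p$. The optimal mixtures at smaller budgets give no sign of the switch.

## 6 Conclusion

In high-dimensional linear regression, choosing a data mixture is classical experimental design with a surcharge for degrees of freedom. For least squares and matched penalties, the surcharge is determined by the risk, and a convex program with a leverage correction is optimal. In general, the surcharge can encode a covering problem, and the same convex program has the best worst-case guarantee available in polynomial time, unless $\mathrm P=\mathrm{NP}$. Our lower bounds on the risk are for Gaussian features. We have also assumed a shared parameter, known second moments and equal cost per sample. Relaxing these assumptions is a natural next step.

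## A Proofs of the theoretical results

**Additional notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_B^2=u^\top Bu$. For a random scalar or matrix $W$, we set $[W]_L=(\mathbb E\|W\|^L)^{1/L}$. The letter $c$ denotes an absolute constant that may change from line to line.

### A.1 Proof of Theorem 1

We first prove a comparison lemma and a concentration lemma. The comparison is the blockwise form of Gordon's inequality, as in [19]. We apply it to both a primal and a dual problem, as in [18].

Write $z=(z_1,\dots,z_K)$ with $z_k\in\mathbb R^{n_k}$. Let $g_k\sim\mathcal N(0,I_{n_k})$ and $\xi_k\sim\mathcal N(0,\Gamma_k)$ be independent. For $t>0$, define
$$w_k(u)=(\mu_k^\top u)\mathbf 1+\|u\|_{\Gamma_k}g_k,\qquad H(z,u)=\sum_k\Big[z_k^\top w_k(u)+\|z_k\|\big(\xi_k^\top u-t\|u\|_{\Gamma_k}\big)\Big].$$

**Lemma 8.** *Let $\psi(z,u)$ be deterministic and continuous. With the infimum over either variable and the supremum over the other,*
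$$\mathbb P\big(\inf\sup\{2z^\top Xu+\psi\}<0\big)\le\mathbb P\big(\inf\sup\{2H+\psi\}<0\big)+Ke^{-t^2/2}.$$

*Proof.* We use Gordon's theorem [17] in the following form. Let $(F_{ij})$ and $(F'_{ij})$ be finite centered Gaussian arrays with $\mathbb EF_{ij}F_{i'j'}\ge\mathbb EF'_{ij}F'_{i'j'}$, and with equality when $i=i'$. Then, for all deterministic $\psi_{ij}$, the variable $\min_i\max_j(F_{ij}+\psi_{ij})$ stochastically dominates $\min_i\max_j(F'_{ij}+\psi_{ij})$.

By taking finer and finer nets, this extends to continuous processes on compact index sets. It also gives
$$\mathbb P\big(\inf\sup(F+\psi)\ge0\big)\ge\mathbb P\big(\inf\sup(F'+\psi)\ge0\big)$$
when the index sets are Euclidean spaces. Indeed, fix $r,\tau>0$. On the event on the right, compactness gives an $r'$ with $\min_{\|i\|\le r}\max_{\|j\|\le r'}(F'+\psi)\ge-\tau$. Apply the compact case, let $r'\to\infty$, and then let $r\to\infty$ and $\tau\to0$.

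The $k$-th block of $X$ is $Z_k\Gamma_k^{1/2}+\mathbf 1\mu_k^\top$, where $Z_k$ has independent standard Gaussian entries. With independent $\gamma_k\sim\mathcal N(0,1)$, set
$$F=\sum_k\Big[z_k^\top Z_k\Gamma_k^{1/2}u+\gamma_k\|z_k\|\|u\|_{\Gamma_k}\Big],\qquad F'=\sum_k\Big[\|u\|_{\Gamma_k}g_k^\top z_k+\|z_k\|\xi_k^\top u\Big].$$
The difference of their covariances at $(z,u)$ and $(z',u')$ is
$$\sum_k\big(\|z_k\|\|z_k'\|-z_k^\top z_k'\big)\big(\|u\|_{\Gamma_k}\|u'\|_{\Gamma_k}-u^\top\Gamma_ku'\big).$$
This is nonnegative, and it vanishes if $z=z'$ or $u=u'$. The comparison therefore applies in both orders.

Let $\psi_0=\sum_k\big[(\mathbf 1^\top z_k)\mu_k^\top u-t\|z_k\|\|u\|_{\Gamma_k}\big]$. Then $F'+\psi_0=H$. Moreover, $F+\psi_0\le z^\top Xu$ for all $(z,u)$ unless some $\gamma_k$ exceeds $t$, which has probability at most $Ke^{-t^2/2}$. ∎

**Lemma 9.** *Let $\zeta_k\sim\mathcal N(0,B_k)$ be independent, with $\sum_kB_k\preceq I$ and $\ell_k-1\le\operatorname{Tr}B_k\le\ell_k$. Let $v$ be a unit vector, $\eta\in(0,1)$ and $L\ge\log(8K)$. With probability at least $1-2e^{-L}$, for all $a_0,\dots,a_K\in\mathbb R$,*
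$$\bigg|\Big\|a_0v+\sum_ka_k\zeta_k\Big\|^2-a_0^2-\sum_k\ell_ka_k^2\bigg|\le\eta a_0^2+\sum_k\Big(\frac\eta2\ell_k+\frac{c_0L^2}{\eta}\Big)a_k^2,\tag{5}$$
*where $c_0$ is an absolute constant.*

*Proof.* Let $\tau\in(0,1]$ and $D_k=\ell_k+\tau^{-2}$. Let $Y$ be the matrix with columns $\zeta_k/\sqrt{D_k}$. Their covariances $\tilde B_k$ satisfy $\operatorname{Tr}\tilde B_k\le1$ and $\sum_k\tilde B_k\preceq\tau^2I$. Put $\Delta=Y^\top Y-\mathbb EY^\top Y$, so that $\|Y\|^2\le1+\|\Delta\|$.

Let $Y'$ be an independent copy of $Y$. The pair $(Y\pm Y')/\sqrt2$ has the same law as $(Y,Y')$. Together with Jensen's inequality, this gives
$$[\Delta]_L\le[Y^\top Y-Y'^\top Y']_L\le2[Y^\top Y']_L.$$

Given $Y$, the matrix $W=Y^\top Y'$ is a centered Gaussian $K\times K$ matrix. By [20, Theorem 4.1.1], such a matrix satisfies $\mathbb P(\|W\|\ge r)\le2Ke^{-r^2/(2\sigma^2)}$, where $\sigma^2=\max\{\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|\}$. Its conditional $L$-th moment norm is thus at most $c\sqrt L\,\sigma$. Here
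$$\mathbb E[WW^\top\mid Y]\preceq\tau^2Y^\top Y,\qquad \mathbb E[W^\top W\mid Y]=\operatorname{diag}\big(\operatorname{Tr}[Y^\top\tilde B_kY]\big)_{k\le K}.$$

A positive semidefinite quadratic form $V$ in centered Gaussians is a nonnegative combination of $\chi^2_1$ variables, so $[V]_L\le cL\,\mathbb EV$. Each $\operatorname{Tr}[Y^\top\tilde B_kY]$ is such a form, with mean $\operatorname{Tr}[\tilde B_k\sum_j\tilde B_j]\le\tau^2$. Taking the maximum over $k$ costs a factor $K^{1/L}\le e$. Hence $[\sigma^2]_L\le c\tau^2(L+[\Delta]_L)$, and
$$[\Delta]_L\le c\tau\sqrt{L\,(L+[\Delta]_L)}.$$
Since $\tau\le1$, this implies $[\Delta]_L\le c\tau L$. Likewise, $\|Y^\top v\|^2$ is a quadratic form with mean at most $\tau^2$, so $[Y^\top v]_L\le c\tau\sqrt L$.

Choose $\tau=\eta/(c_1L)$ with $c_1$ large. By Markov's inequality, $\|\Delta\|$ and $\|Y^\top v\|$ are both at most $\eta/4$ with probability at least $1-2e^{-L}$. The Gram matrix of $v$ and the columns of $Y$ is then within $\eta/2$ of its mean in operator norm. Evaluating it at $(a_0,\sqrt{D_1}a_1,\dots,\sqrt{D_K}a_K)$ and using $|\operatorname{Tr}B_k-\ell_k|\le1$ gives (5). ∎

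We now prove the theorem.

**Normalization.** In (a), discard the sources with $b_k=0$, which can only increase $R_X$. In (b), the hypothesis already forces $b_k>0$. Replace $x$ by $Q(b)^{1/2}x$ and transform $A$ and $T$ in the same way. This preserves $R_X$, $\mathcal R(b)$ and the leverages, and it gives
$$A+\sum_kb_k\Sigma_k=I,\qquad \mathcal R(b)=\operatorname{Tr}T,\qquad \ell_k=b_k\operatorname{Tr}\Sigma_k .$$
Set $\zeta_k=\sqrt{b_k}\,\xi_k$. Since $b_k\mu_k\mu_k^\top\preceq I$ has rank at most one, $\operatorname{Tr}[b_k\Gamma_k]\in[\ell_k-1,\ell_k]$. Thus Lemma 9 applies.

Let $t=\sqrt{2L}\ge2$. For $n_k\ge1$, write $g_k=\bar g_k\mathbf 1/\sqrt{n_k}+g_k^\perp$ with $g_k^\perp\perp\mathbf 1$. By Gaussian concentration, $|\bar g_k|\le t$ and $\big|\|g_k^\perp\|-\sqrt{n_k}\big|\le2t$, except with probability $4e^{-L}$. On this event, the triangle inequality in $\mathbb R^2$ gives
$$\Big|\|w_k(u)\|-\sqrt{n_k}\,\|u\|_{\Sigma_k}\Big|\le3t\|u\|_{\Sigma_k}\qquad\text{for all }u.\tag{6}$$
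Fix a unit vector $v$. Let $\mathcal E$ be the event that (5) holds and that (6) holds for all $k$. Then $\mathbb P(\mathcal E^c)\le6Ke^{-L}$. We write $G=(A+X^\top X)^{-1}$ when the inverse exists.

**Proof of (a).** Take
$$\psi=u^\top Au-\frac{(v^\top u)^2}{1+\eta}-\|z\|^2 .$$
Then $\inf_u\sup_z\{2z^\top Xu+\psi\}\ge0$ is equivalent to
$$A+X^\top X\succeq vv^\top/(1+\eta).\tag{7}$$

Let $m_k=(\sqrt{n_k}-4t)^2\ge(1-\eta/4)n_k-64t^2/\eta$. For $C$ large, the hypothesis gives $\sqrt{n_k}\ge4t$ and
$$m_k-b_k\ge(1+\eta/2)\ell_k+c_0L^2/\eta.\tag{8}$$
On $\mathcal E$, choose $z_k$ parallel to $w_k(u)$ and optimize its length. By (6),
$$\sup_z\{2H-\|z\|^2\}\ge\sum_k\big(\sqrt{m_k}\|u\|_{\Sigma_k}+\xi_k^\top u\big)_+^2 .$$
Denote the $k$-th positive part by $f_k$. By Cauchy–Schwarz,
$$m_k\|u\|_{\Sigma_k}^2\le\big(f_k+|\xi_k^\top u|\big)^2\le m_k\Big(\frac{f_k^2}{b_k}+\frac{(\xi_k^\top u)^2}{m_k-b_k}\Big).$$
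Solving for $f_k^2$ and summing over $k$ yields
$$\sup_z\{2H+\psi\}\ge\|u\|^2-\frac{(v^\top u)^2}{1+\eta}-\sum_k\frac{(\zeta_k^\top u)^2}{m_k-b_k}.$$
By (5) and (8), the matrix with columns $v/\sqrt{1+\eta}$ and $\zeta_k/\sqrt{m_k-b_k}$ has norm at most one. So the right side is nonnegative for all $u$.

By Lemma 8, (7) fails with probability at most $7Ke^{-L}$. Apply this to each vector of an orthonormal eigenbasis of $T$. With probability at least $1-\delta$, all $p$ inequalities hold. Then $G$ exists and $v^\top Gv\le1+\eta$ for each basis vector $v$. Hence $R_X\le(1+\eta)\operatorname{Tr}T$.

**Proof of (b).** Take
$$\psi=\|z\|^2+2v^\top u-u^\top Au-(1-\eta).$$
If $G$ exists and $z=-XGv$, then $v+X^\top z=AGv$, and
$$\sup_u\{2z^\top Xu+\psi\}=v^\top GX^\top XGv+v^\top GAGv-(1-\eta)=v^\top Gv-(1-\eta).$$
Thus $\inf_z\sup_u\{2z^\top Xu+\psi\}\ge0$ implies $v^\top Gv\ge1-\eta$.

Now let $m_k=(\sqrt{n_k}+4t)^2\le(1+\eta/4)n_k+80t^2/\eta$. For $C$ large, the hypothesis gives
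$$m_k-b_k\le(1-\eta/2)\ell_k-c_0L^2/\eta.\tag{9}$$
Given $z$, put $a_k=\|z_k\|/\sqrt{b_k}$. On $\mathcal E$, (6) gives
$$2H\ge\sum_k2\|z_k\|\big(\xi_k^\top u-\sqrt{m_k}\|u\|_{\Sigma_k}\big)\ge\sum_k\Big(2a_k\zeta_k^\top u-b_k\|u\|_{\Sigma_k}^2-m_ka_k^2\Big).$$
Maximizing over $u$, we obtain
$$\sup_u\{2H+\psi\}\ge\Big\|v+\sum_ka_k\zeta_k\Big\|^2-\sum_k(m_k-b_k)a_k^2-(1-\eta).$$
This is nonnegative by (5) and (9). Lemma 8 and the same union bound give $R_X\ge(1-\eta)\operatorname{Tr}T$ with probability at least $1-\delta$. If $G$ does not exist, then $R_X=\infty$ and the bound is trivial. ∎

### A.2 Proof of Corollary 2

Take $\eta=\varepsilon/4$. For $C'$ large, $K(s+1)\le\varepsilon n/4$. The counts in (a) add up to at most $(1+\varepsilon/4)(1-\varepsilon)n+\varepsilon n/4\le n$, and Theorem 1(a) applies.

For (b), let $\bar n_k=(n_k+s)/(1-\eta)$, so that $\sum_k\bar n_k\le(1+\varepsilon)n$. Suppose first that $A\succ0$, and consider
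$$b\mapsto\log\det(A+M(b))+\sum_k(b_k-\bar n_k\log b_k)$$
on $(0,\infty)^K$. The first term is bounded below, and the second diverges at the boundary and at infinity. Hence there is a minimizer $b$. Its stationarity equations are $\nu_k(b)=\bar n_k$. Theorem 1(b) applies to this $b$, and $\mathcal R(b)\ge\mathrm{OPT}((1+\varepsilon)n)$.

If $A=0$, apply the same argument with penalty $\lambda I$, which can only decrease $R_X$. Call the resulting vector $b_\lambda$, and let $Q_\lambda=(\lambda I+M(b_\lambda))^{-1}$. For every $\lambda>0$, we have $R_X\ge(1-\eta)\operatorname{Tr}[TQ_\lambda]$ with probability at least $1-\delta$. The same bound therefore holds with $\liminf_{\lambda\to0}\operatorname{Tr}[TQ_\lambda]$.

If this limit is infinite, we are done. Otherwise, $Q_\lambda$ is bounded along a subsequence attaining it, because $T\succ0$. The vectors $b_\lambda$ are bounded as well. Any limit point $b$ along this subsequence is admissible for $A=0$ and satisfies $\nu(b)=\bar n$. The limit thus equals $\mathcal R(b)\ge\mathrm{OPT}((1+\varepsilon)n)$.

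For adaptive rules, generate an infinite sequence of samples from each source in advance. Any rule ends up with a prefix of each sequence. A union bound over the at most $(n+1)^K$ choices of prefix lengths completes the proof. ∎

### A.3 Proof of Proposition 3

We use a continuous-time version of the barrier method [21, 22]. Start from $A+M(b)$ and replace the terms $b_k\Sigma_k$ by samples, one source at a time, skipping those with $b_k=0$. In phase $k$, a parameter $r$ decreases from $b_k$ to $0$ at unit speed, and the state is
$$G=\Big(A+X^\top X+r\Sigma_k+\sum_{j>k}b_j\Sigma_j\Big)^{-1},$$
where $X$ holds the samples drawn so far. Fresh samples from source $k$ arrive at rate
$$\omega=1+\operatorname{Tr}[\Sigma_kG]+\chi\sqrt{\operatorname{Tr}[(\Sigma_kG)^2]}.$$

We claim that $v^\top Gv$ is a supermartingale for every $v$.

**Proof of the claim.** Let $u=Gv$. By the Sherman–Morrison formula, the drift of $v^\top Gv$ is
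$$u^\top\Sigma_ku-\omega\,\mathbb E_x\frac{(u^\top x)^2}{1+x^\top Gx}.$$
The variance assumption and Cauchy–Schwarz bound the covariance of $(u^\top x)^2$ and $x^\top Gx$ by $\chi\,u^\top\Sigma_ku\sqrt{\operatorname{Tr}[(\Sigma_kG)^2]}$. Hence $\mathbb E_x[(u^\top x)^2(1+x^\top Gx)]\le\omega\,u^\top\Sigma_ku$. A second application of Cauchy–Schwarz gives
$$(u^\top\Sigma_ku)^2\le\mathbb E_x\frac{(u^\top x)^2}{1+x^\top Gx}\cdot\omega\,u^\top\Sigma_ku,$$
so the drift is nonpositive. Given the state at the start of the phase, $G$ and $\omega$ are bounded on every interval $r\ge r_0>0$. The claim therefore holds for $r>0$. ♣

Inductively, suppose that $\mathbb EG\preceq Q(b)$ at the start of phase $k$. Then the same holds for all $r>0$, and $\mathbb E\operatorname{Tr}[\Sigma_kG]\le\ell_k/b_k$. Since $G^{-1}\succeq r\Sigma_k$, we also have $\operatorname{Tr}[(\Sigma_kG)^2]\le\operatorname{Tr}[\Sigma_kG]/r$. Therefore
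$$\mathbb E[n_k]=\int_0^{b_k}\mathbb E[\omega]\,dr\le b_k+\ell_k+\chi\int_0^{b_k}\sqrt{\frac{\ell_k}{b_kr}}\,dr=\nu_k+2\chi\sqrt{\ell_k}.$$
In particular, finitely many samples are drawn, so $G^{-1}$ converges as $r\to0$. By Fatou's lemma, the limit is almost surely invertible and $\mathbb EG\preceq Q(b)$ holds at $r=0$. After the last phase, $G=(A+X^\top X)^{-1}$. ∎

### A.4 Proof of Theorem 6

We use the following consequence of the PCP and parallel repetition theorems [23, 24]. An instance of *label cover* is a graph in which each edge carries a set of allowed pairs of labels from $[q]$ for its two endpoints. For every $\sigma>0$, there is a constant $q$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\sigma$ of them.

The first part of the construction follows the familiar route from label cover to red-blue set cover [25]. We then take tuples of nuisance elements, so that the fraction observed is close to either $0$ or $1$.

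**Construction.** Since $\alpha/\theta+1>\alpha'$, we can fix a rational $\eta\in(0,1/4)$ with
$$3\eta<\alpha,\qquad \frac{\alpha-3\eta}{\theta}+1-4\eta>\alpha'.\tag{10}$$
Take $\sigma=\eta^4/64$. By adding labels that are never allowed, assume $q\ge1/\eta$. Let $t=\lceil\eta q\rceil$, so that $\eta\le t/q\le2\eta$.

Consider an instance with $h$ edges. Let $\Omega$ be the set of the $2hq$ triples (edge, endpoint of that edge, label).

- There are $h$ *test coordinates*, one per edge, and $T$ is the projection onto them.
- There are $p-h$ *nuisance coordinates*, indexed by $\Omega^t\times[J]$. Here $J$ is a padding factor.
- There is one centered source for each edge $e=\{u,v\}$ and each allowed pair $(a_u,a_v)$. We say that it *uses* the vertex–label pairs $(u,a_u)$ and $(v,a_v)$.
- This source *observes* test coordinate $e$. It also observes each nuisance coordinate in which at least one of the $t$ triples has a vertex–label pair that the source uses. Its covariance is the projection onto the observed coordinates.

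Set $A=I$ and $\rho=h^2/((\alpha-3\eta)p)$. Choose $J$, polynomial in $h$, so that
$$p\ge K^4,\qquad h\le\eta p,\qquad \frac{(\alpha-3\eta)p}{2\theta h}\ge1+\frac{q^2}{\eta}.\tag{11}$$
Since $q$ and $t$ are constants, the construction takes polynomial time.

Let $S_i$ be the sum of $b_k$ over the sources that observe coordinate $i$. Then
$$\mathcal R(b)=\sum_{e}\frac1{1+S_e},\qquad N(b)=|b|+\sum_{i=1}^p\frac{S_i}{1+S_i},\qquad |b|=\sum_eS_e.$$
For a family of sources, let $\Lambda(v)$ be the set of labels that it uses at vertex $v$, and let
$$\bar\Lambda=\frac1{2h}\sum_{e=\{u,v\}}\big(|\Lambda(u)|+|\Lambda(v)|\big).$$
The family uses the vertex–label pair of a uniform element of $\Omega$ with probability $\bar\Lambda/q$. So the fraction of nuisance coordinates that it observes is
$$1-(1-\bar\Lambda/q)^t.\tag{12}$$

**Completeness.** Suppose that a labeling satisfies all edges. For each edge, give weight $(\alpha-3\eta)p/h$ to the source that agrees with the labeling, and give weight zero to all other sources. Then $\mathcal R(b)\le\rho$. The chosen family has $\bar\Lambda=1$, so by (12) it observes at most a fraction $t/q\le2\eta$ of the nuisance coordinates. Hence
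$$N(b)\le(\alpha-3\eta)p+h+2\eta p\le\alpha p.$$

**Soundness.** Suppose that every labeling satisfies at most a fraction $\sigma$ of the edges, and let $\mathcal R(b)\le\theta\rho$. By Cauchy–Schwarz,
$$h+|b|\ge\frac{h^2}{\theta\rho}=\frac{(\alpha-3\eta)p}{\theta}.\tag{13}$$
By Markov's inequality, at least $h/2$ edges satisfy $1+S_e\ge h/(2\theta\rho)$. By (11), these edges have $S_e\ge q^2/\eta$. An edge has at most $q^2$ sources, so each of them has a source with $b_k\ge1/\eta$. Call a source *heavy* if $b_k\ge1/\eta$.

We claim that the family of heavy sources has $\bar\Lambda\ge\eta^{-2}$.

**Proof of the claim.** At most $h/4$ edges have $|\Lambda(u)|+|\Lambda(v)|>8\bar\Lambda$. Thus at least $h/4$ edges have a heavy source and satisfy $|\Lambda(u)||\Lambda(v)|\le16\bar\Lambda^2$. Label each vertex $v$ independently and uniformly from $\Lambda(v)$, or arbitrarily if this set is empty. Each of these edges is satisfied with probability at least $1/(16\bar\Lambda^2)$. It follows that $1/(64\bar\Lambda^2)\le\sigma=\eta^4/64$. ♣

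By (12), the heavy sources observe at least a fraction $1-e^{-1/\eta}\ge1-\eta$ of the nuisance coordinates. Each observed coordinate has $S_i/(1+S_i)\ge1-\eta$, and there are at least $(1-\eta)p$ nuisance coordinates. Together with (13) and (10), this gives
$$N(b)\ge\frac{(\alpha-3\eta)p}{\theta}-\eta p+(1-\eta)^3p>\alpha'p.$$
So every $b$ with $N(b)\le\alpha'p$ has $\mathcal R(b)>\theta\rho$. The set of such $b$ is compact, hence $\mathrm{OPT}(\alpha'p)>\theta\rho$.

**The actual risk.** The inequality $\theta(\alpha'-1)<\alpha$ is strict. For a small rational $\varepsilon_0>0$, it therefore also holds for the constants
$$(1-\varepsilon_0)\alpha,\qquad (1+\varepsilon_0)\alpha',\qquad \theta\,\frac{1+\varepsilon_0}{1-\varepsilon_0}.$$
Run the reduction with these constants. Since $p\ge K^4$, the error $\varepsilon$ of Corollary 2 with $\delta=0.01$ is at most $\varepsilon_0$ once $p$ exceeds a constant, which padding ensures. Corollary 2 then gives the stated gap for $R_X$, with threshold $(1+\varepsilon_0)\rho$. ∎

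### A.5 Proof of Proposition 7

We use Maurey's sampling argument [26]. Let $b\ne0$ be admissible with $N(b)\le n$, and normalize as in Appendix A.1 so that $A+M=I$, where $M=M(b)$. Draw $k_1,\dots,k_J$ independently from $b/|b|$, and let $\hat b$ be $|b|$ times their empirical distribution.

The matrices $W_j=|b|\Sigma_{k_j}$ have mean $M$ and satisfy $M/\kappa\preceq W_j\preceq\kappa M$. Put $\Delta=M(\hat b)-M$. Then $I+\Delta\succeq I/\kappa$, and the identity $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$ gives
$$I-\Delta\preceq Q(\hat b)\preceq I-\Delta+\kappa\Delta^2.$$
Using (1), we obtain
$$\mathcal R(\hat b)-\mathcal R(b)\le|\operatorname{Tr}[T\Delta]|+\kappa\operatorname{Tr}[T\Delta^2],\qquad N(\hat b)-N(b)\le|\operatorname{Tr}[A\Delta]|.$$
We have $\mathbb E\Delta^2\preceq\kappa I/J$, as well as
$$0\le\operatorname{Tr}[TW_j]\le\kappa\mathcal R(b),\qquad 0\le\operatorname{Tr}[AW_j]\le\kappa\operatorname{Tr}M\le\kappa N(b).$$
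The positive parts of the relative increases in $\mathcal R$ and $N$ therefore have total expectation at most $2\kappa/\sqrt J+\kappa^2/J\le\varepsilon$. For some outcome, both are at most $\varepsilon$.

The algorithm goes through the at most $K^J$ empirical distributions $w$. Along each ray $m\mapsto mw$, $N$ is increasing and $\mathcal R$ is non-increasing, so it takes the largest $m$ with $N(mw)\le(1+\varepsilon)n$. The best of these candidates has risk at most $(1+\varepsilon)\mathcal R(b)$ for every $b\ne0$ with $N(b)\le n$. If $b=0$ is admissible, every candidate also has risk at most $\mathcal R(0)$. Taking the infimum over $b$ completes the proof. ∎
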